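# Opportunistic Multichannel Access with Imperfect Observation: A Short Proof of Indexability by Convexity and Extrapolation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user senses one of several Gilbert-Elliott channels per slot with an error-prone detector and maximizes discounted throughput. Wang, Chen, Yu and Win stated that, under a bound on the false alarm probability, this restless bandit is indexable with a continuous and increasing Whittle index. We give a short, self-contained proof of their theorem, for every discount factor below one and both signs of channel correlation. One convexity estimate shows that the advantage of sensing crosses zero with positive slope. Extrapolating the value function in the subsidy then shows that each belief has exactly one indifference subsidy. No belief trajectory is followed and no policy is evaluated. A separate short induction removes the bound for positively correlated channels, allowing any false alarm probability below one.**

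***Index Terms*—Restless bandit; Whittle index; indexability; threshold policy; convexity**

## I. INTRODUCTION

### A. Background

A user who can sense only one of several Markovian channels in each slot faces a restless bandit problem. Whittle's heuristic [2] ranks each channel by the subsidy that would just compensate the user for leaving it alone. This ranking presupposes *indexability*: the set of beliefs at which the channel is left alone must grow with the subsidy. Sensing errors make the belief update nonlinear, and indexability becomes harder to check.

### B. Related Works

For perfect sensing, Liu and Zhao [3] obtained the threshold structure by comparing a linear action value with a convex one. They then proved indexability by evaluating threshold policies.

For imperfect sensing, the theorem proved here is due to Wang, Chen, Yu and Win [1, Theorem 1]. They split the belief space at fixed points of the belief updates, linearize the value function on each region, and read continuity and monotonicity from the resulting formulas. Liu, Weber and Zhang [4] note that this argument assumes the optimality of threshold policies, and they report an incorrect step in [1, Lemma 6]. Their own indexability proof needs further conditions involving the discount factor, as do those of [5], [6] for related models.

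Niño-Mora [7] treats positively correlated channels by partial conservation laws. He verifies the required conditions in several threshold regimes and gives numerical evidence in the remaining one. We know of no earlier complete proof on the whole parameter range of [1].

### C. Our Work and Contributions

Our proof has three steps.

1) The slopes of the continuation value lie in an interval whose length is explicitly bounded (Lemma 2).
2) Under the hypothesis of [1], this forces the advantage of sensing to cross zero with positive slope (Lemma 3).
3) Such a crossing makes the indifference subsidy unique (Lemma 4). Indexability, monotonicity and continuity follow at once.

The third step replaces the evaluation of threshold policies in [1], [3], [7], and with it the analysis of belief trajectories. **Table I** compares the parameter domains.

TABLE I. INDEXABILITY RESULTS FOR DISCOUNT FACTOR $\beta<1$ AND FALSE ALARM PROBABILITY $\epsilon<1$

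| parameter domain | method | source |
|---|---|---|
| $\epsilon=0$ | policy evaluation | [3] |
| restricted $\beta$ | derivative bounds | [4] |
| condition (6), all $\beta$ | linearization (see above) | [1] |
| condition (6), all $\beta$ | convexity, extrapolation | Theorem 1 |
| $p_{11}\ge p_{01}$, all $\epsilon$ and $\beta$ | induction, extrapolation | Theorem 2 |

Several ingredients are borrowed. Convexity of the value function is classical [8]. Bounds on its slope are used in [4]–[6]. Lemma 3 is a perturbation of the linear-versus-convex argument of [3]. Lemma 4 is in the spirit of sensitivity analysis in parametric linear programming, although we are not aware of an earlier statement of it.

## II. SYSTEM MODEL

The model is that of [1]. Indexability concerns one channel at a time, so we drop the channel index.

The channel is a Markov chain with states good (1) and bad (0). It moves from state $s$ to the good state with probability $p_{s1}$. Sensing a good channel yields an acknowledgement (ACK) and a unit reward with probability $\kappa:=1-\epsilon$. Sensing a bad channel yields neither. We take $0\le\epsilon<1$, since for $\epsilon=1$ nothing is ever earned and the index is identically zero.

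Let $\omega\in[0,1]$ be the conditional probability that the channel is good, and put

$$\mathcal T(\omega):=p_{01}+(p_{11}-p_{01})\omega,\qquad \varphi(\omega):=\frac{\epsilon\omega}{1-\kappa\omega},$$

with $\varphi(1):=1$ when $\epsilon=0$. The next belief is $\mathcal T(\omega)$ if the channel is not sensed, $\mathcal T(1)$ after an ACK, and $\mathcal T(\varphi(\omega))$ after sensing without an ACK. We write

$$p:=\min\{p_{01},p_{11}\},\qquad q:=\max\{p_{01},p_{11}\},\qquad \sigma:=q-p .$$

Thus $\mathcal T$ has slope $\pm\sigma$ and range $[p,q]$. For every affine function $h$,

$$(1-\kappa\omega)\,h(\varphi(\omega))=(1-\omega)h(0)+\epsilon\omega\,h(1),\tag{1}$$

which is again affine in $\omega$.

## III. PROBLEM FORMULATION

Fix $\beta\in(0,1)$. Relaxing the constraint of one sensed channel per slot gives, for each subsidy $\nu\in\mathbb R$, the subproblem

$$\textbf{(SP):}\qquad V_\nu(\omega):=\sup_\pi\ \mathbb E\Big[\sum_{t\ge0}\beta^t\big(a(t)\kappa\omega(t)+(1-a(t))\nu\big)\ \Big|\ \omega(0)=\omega\Big].$$

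Here $a(t)=1$ if the channel is sensed (active) and $a(t)=0$ otherwise (passive). This is Problem (9) of [1].

## IV. TECHNICAL PRELIMINARY: INDEXABILITY AND WHITTLE INDEX

Given a bounded function $V$ on $[0,1]$ and a subsidy $\nu$, put $H:=\beta\,V\circ\mathcal T$ and define the action values

$$Q^0(\omega):=\nu+H(\omega),\qquad Q^1(\omega):=\kappa\omega+\kappa\omega H(1)+(1-\kappa\omega)H(\varphi(\omega)).\tag{2}$$

Both are affine in the pair $(V,\nu)$. By standard discounted dynamic programming [9], $V_\nu$ is the unique bounded solution of

$$V=\max\{Q^0,Q^1\},\tag{3}$$

and iterating (3) from $V=0$ converges uniformly to $V_\nu$. Unless stated otherwise, $H$, $Q^0$ and $Q^1$ are formed from $(V_\nu,\nu)$. The *advantage of sensing* and the *passive set* are

$$D_\nu:=Q^1-Q^0,\qquad \mathcal P(\nu):=\{\omega:D_\nu(\omega)\le0\}.\tag{4}$$

**Definition 1** (Indexability [2]). (SP) is indexable if $\mathcal P(\nu)$ increases from $\emptyset$ to $[0,1]$ as $\nu$ runs from $-\infty$ to $+\infty$. The Whittle index of $\omega$ is then $\inf\{\nu:\omega\in\mathcal P(\nu)\}$.

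**Definition 2** (CMI-indexability [1]). A belief $z$ is the threshold for $\nu$ if $D_\nu(z)=0$, one action is optimal below $z$, and the other is optimal above $z$. (SP) is CMI-indexable if the subsidy for which $z$ is the threshold is a continuous and monotonically increasing function of $z$.

Our proofs pass through the following *crossing property*:

$$\text{if } D_\nu(z)=0,\text{ then there is }\gamma>0\text{ with }\ \frac{D_\nu(\omega)}{\omega-z}\ge\gamma\ \text{ for all }\omega\in[0,1]\setminus\{z\}.\tag{5}$$

## V. SUMMARY OF MAIN RESULTS

The hypothesis of [1, Theorem 1], with its denominator cleared, reads

$$\epsilon\,q(1-p)\le p(1-q).\tag{6}$$

**Theorem 1.** Let $0<\beta<1$ and $0\le\epsilon<1$, and assume (6). Then there is a continuous, strictly increasing bijection $W:[0,1]\to[0,\kappa]$ such that

$$\operatorname{sign}D_\nu(\omega)=\operatorname{sign}\big(W(\omega)-\nu\big)\qquad\text{for all }\omega\in[0,1],\ \nu\in\mathbb R.\tag{7}$$

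Consequently, a threshold policy is optimal for every subsidy, and (SP) is indexable and CMI-indexable with Whittle index $W$.

**Theorem 2.** Let $0<\beta<1$ and $0\le\epsilon<1$. If $p_{11}\ge p_{01}$, the conclusions of Theorem 1 hold without (6).

Sections VI–VIII prove Theorem 1. Section IX proves Theorem 2 and is not needed for Theorem 1. The explicit index formulas of [1, Theorems 2 and 3] are separate statements, which we neither use nor assert.

## VI. CONVEXITY ANALYSIS

**Lemma 1.** The following hold without (6).

(1) The functions $V_\nu,H,Q^0,Q^1$ are convex and Lipschitz in $\omega$, and jointly continuous in $(\nu,\omega)$.

(2) $D_\nu(\omega)\ge\kappa\omega-\nu$. Equality holds at $\omega=0$ and $\omega=1$, and at every $\omega$ if $\nu\ge\kappa q$.

*Proof.* (1) Regard a policy as a map from past observations to actions. Conditioning on the initial channel state, its value is $(1-\omega)r_0+\omega r_1$. Here $|r_s|\le(1+|\nu|)/(1-\beta)$, and $r_s$ is $(1-\beta)^{-1}$-Lipschitz in $\nu$. The function $V_\nu$ is the supremum of these values, and $Q^a$ is the supremum over policies with first action $a$. Finally, $H=Q^0-\nu$.

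(2) Since $\omega=\kappa\omega\cdot1+(1-\kappa\omega)\varphi(\omega)$, Jensen's inequality gives $Q^1(\omega)\ge\kappa\omega+H(\omega)$, with equality at $0$ and $1$. If $\nu\ge\kappa q$, sensing at a belief in $[p,q]$ earns at most $\nu$, and the belief never leaves $[p,q]$. Then $V_\nu=\nu/(1-\beta)$ on $[p,q]$, so $H$ is constant and equality holds everywhere. □

Derivatives at $0$ and $1$ are one-sided. They are finite by Lemma 1(1).

**Lemma 2** (Spread of slopes). Assume (6), and let $0\le\nu\le\kappa$. Then $L:=H'(1)-H'(0)$ satisfies $\epsilon L\le\kappa(1-q)$.

*Proof.* By (3) and Lemma 1(2),

- $V_\nu(\omega)\ge\nu+H(\omega)$, with equality at $0$ because $D_\nu(0)=-\nu\le0$;
- $V_\nu(\omega)\ge\kappa\omega+H(\omega)$, with equality at $1$ because $D_\nu(1)=\kappa-\nu\ge0$.

Hence $V_\nu'(0)\ge H'(0)$ and $V_\nu'(1)\le\kappa+H'(1)$. Since $H=\beta V_\nu\circ\mathcal T$, where $V_\nu$ is convex and $\mathcal T$ has slope $\pm\sigma$,

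$$L\le\beta\sigma\big(V_\nu'(1)-V_\nu'(0)\big)\le\beta\sigma(\kappa+L).$$

Thus $L\le\kappa\beta\sigma/(1-\beta\sigma)$. Now $\sigma\le q(1-p)$ and $p\le1-\sigma$, so (6) gives

$$\epsilon\beta\sigma\le\epsilon q(1-p)\le p(1-q)\le(1-\beta\sigma)(1-q).$$

The last two bounds together prove the lemma. □

## VII. THRESHOLD POLICY

**Lemma 3.** Under (6), the crossing property (5) holds for every $\nu$.

*Proof.* Let $D_\nu(z)=0$. By Lemma 1(2), $\nu\ge0$. If $\nu\ge\kappa q$, then $D_\nu(\omega)=\kappa(\omega-z)$ and we are done. Otherwise put $\gamma:=\kappa q-\nu>0$.

Fix $0\le a<b\le1$, and let $h$ be the right tangent line of $H$ at $\varphi(a)<1$. The slopes of $h$ and $H$ all lie in $[H'(0),H'(1)]$, so $H(1)-h(1)\le L$. Define

$$G(\omega):=\kappa\omega-\nu+\kappa\omega H(1)+(1-\kappa\omega)h(\varphi(\omega))-H(\omega).$$

This is $D_\nu$ with $H(\varphi(\omega))$ replaced by $h(\varphi(\omega))$. Therefore $G\le D_\nu$ and $G(a)=D_\nu(a)$. By (1), $G$ is an affine function minus $H$, so it is concave. By Lemma 2,

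$$G(1)=\kappa-\nu-\epsilon\big(H(1)-h(1)\big)\ge\kappa-\nu-\kappa(1-q)=\gamma .$$

Concavity of $G$ at the points $a<b\le1$ now gives

$$(1-a)D_\nu(b)\ge(1-b)D_\nu(a)+\gamma(b-a).\tag{8}$$

Taking $a=z$ yields $D_\nu(b)\ge\gamma(b-z)$ for $b>z$. Taking $b=z$ yields $-D_\nu(a)\ge\gamma(z-a)$ for $a<z$. □

## VIII. INDEXABILITY BY EXTRAPOLATION

**Lemma 4.** Suppose that (5) holds for every $\nu$. Then for each $z\in[0,1]$ exactly one subsidy $\nu$ satisfies $D_\nu(z)=0$.

*Proof.* By Lemma 1, $\nu\mapsto D_\nu(z)$ is continuous, positive for $\nu<0$ and negative for $\nu>\kappa$. It therefore has a largest zero $\nu_2$. Suppose that it has another zero $\nu_1<\nu_2$.

By (5) and the Lipschitz property, there are $\gamma,M>0$ such that, for all $\omega\ne z$,

$$\frac{D_{\nu_2}(\omega)}{\omega-z}\ge\gamma,\qquad 0<\frac{D_{\nu_1}(\omega)}{\omega-z}\le M.\tag{9}$$

Put $t:=\gamma/M$ and extrapolate beyond $\nu_2$:

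$$\nu_3:=(1+t)\nu_2-t\nu_1>\nu_2,\qquad U:=(1+t)V_{\nu_2}-tV_{\nu_1}.$$

Because (2) is affine in $(V,\nu)$, each action value of $(U,\nu_3)$ is the same combination of the corresponding action values at $\nu_2$ and $\nu_1$. This has two consequences.

- By (9), both $V_{\nu_1}$ and $V_{\nu_2}$ equal their passive values on $[0,z]$ and their active values on $[z,1]$. So the same is true of $U$.
- The active minus the passive value of $U$ is $E:=(1+t)D_{\nu_2}-tD_{\nu_1}$. We have $E(z)=0$, and $E(\omega)/(\omega-z)\ge\gamma-tM=0$ for $\omega\ne z$. So the passive value is the maximum of the two on $[0,z]$, and the active value is the maximum on $[z,1]$.

Hence $U$ is a bounded solution of (3) at subsidy $\nu_3$. By uniqueness, $U=V_{\nu_3}$, and so $D_{\nu_3}(z)=E(z)=0$. This contradicts the maximality of $\nu_2$. □

*Proof of Theorem 1.* Lemma 3 gives (5). Let $W(z)\in[0,\kappa]$ be the unique zero provided by Lemma 4. The continuous function $\nu\mapsto D_\nu(z)$ is positive for $\nu<0$, negative for $\nu>\kappa$, and vanishes only at $W(z)$. This proves (7).

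If $z<z'$, then $D_{W(z)}(z')>0$ by (5), so $W(z')>W(z)$ by (7). The graph of $W$ is the zero set of the continuous map $(z,\nu)\mapsto D_\nu(z)$ on $[0,1]\times[0,\kappa]$. It is therefore compact, and $W$ is continuous. Lemma 1(2) gives $W(0)=0$ and $W(1)=\kappa$.

By (7), $\mathcal P(\nu)=\{\omega:W(\omega)\le\nu\}$. This set is empty for $\nu<0$, equals $[0,W^{-1}(\nu)]$ for $0\le\nu\le\kappa$, and equals $[0,1]$ for $\nu>\kappa$. So (SP) is indexable with index $W$, and $W(z)$ is the one subsidy for which $z$ is the threshold. □

*Remark.* Since $W$ is strictly increasing, the Whittle index policy coincides with the myopic policy when the channels are stochastically identical. This recovers [1, Corollary 1] under (6).

## IX. POSITIVELY CORRELATED CHANNELS WITH ARBITRARY SENSING ERROR

Section VIII used (6) only to obtain (5). To prove Theorem 2, it therefore suffices to verify (5) when $p_{11}\ge p_{01}$. We may assume $\epsilon>0$ and $p_{11}>p_{01}$, since otherwise (6) holds.

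**Lemma 5.** Let $0<\epsilon<1$, $p_{11}>p_{01}$ and $\nu\ge0$. Then

$$aD_\nu(b)\ge bD_\nu(a)+(1-\beta)\nu\,(b-a)\qquad\text{for }0\le a<b\le1.\tag{10}$$

*Proof.* We work with the iterates of (3) started from zero, and $H,Q^0,Q^1$ now refer to an iterate. By (1), all these functions are maxima of finitely many affine functions.

For a piecewise linear $f$ and $\omega\in[0,1)$, let $I_f(\omega):=f(\omega)-\omega f'(\omega)$, where $f'$ is the right derivative. This is the value at $0$ of the right tangent line at $\omega$. It is nonincreasing in $\omega$ when $f$ is convex. Since $\varphi$ is strictly increasing, (1) and (2) give

$$I_{Q^0}(\omega)=\nu+I_H(\omega),\qquad I_{Q^1}(\omega)=I_H(\varphi(\omega)).\tag{11}$$

We show by induction that every iterate satisfies

$$I_H(\varphi(\omega))-I_H(\omega)\le\beta\nu\qquad\text{for all }\omega\in[0,1).\tag{12}$$

This is clear for $H=0$. Assume (12), and let $V:=\max\{Q^0,Q^1\}$ be the next iterate. At each point, $I_V$ equals $I_{Q^0}$ or $I_{Q^1}$. Also $I_{Q^1}\le I_{Q^0}$ by (11) and (12). Hence, for every $y\in[0,1)$,

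$$I_V(\varphi(y))\le I_{Q^0}(\varphi(y))=\nu+I_{Q^1}(y)\le\nu+I_V(y).\tag{13}$$

Fix $\omega\in[0,1)$, and put $x:=\mathcal T(\varphi(\omega))$ and $y:=\mathcal T(\omega)$. Then $x\le y<1$. Moreover $\varphi(y)\le x$, as one sees by comparing the odds of these two beliefs:

$$\frac{\epsilon(1-\omega)p_{01}+\epsilon\omega p_{11}}{(1-\omega)(1-p_{01})+\omega(1-p_{11})}\le\frac{(1-\omega)p_{01}+\epsilon\omega p_{11}}{(1-\omega)(1-p_{01})+\epsilon\omega(1-p_{11})}.$$

The next continuation value $\tilde H:=\beta V\circ\mathcal T$ has $I_{\tilde H}=\beta\,(I_V+p_{01}V')\circ\mathcal T$. By convexity of $V$ and (13),

$$\begin{aligned}I_{\tilde H}(\varphi(\omega))-I_{\tilde H}(\omega)&=\beta\big[I_V(x)-I_V(y)+p_{01}(V'(x)-V'(y))\big]\\&\le\beta\big[I_V(\varphi(y))-I_V(y)\big]\le\beta\nu .\end{aligned}$$

This completes the induction.

By (11) and (12), the advantage $D=Q^1-Q^0$ of each iterate has $I_D\le-(1-\beta)\nu$. Therefore

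$$\Big(\frac{D(\omega)}{\omega}\Big)'=-\frac{I_D(\omega)}{\omega^2}\ge\frac{(1-\beta)\nu}{\omega^2}\qquad\text{on }(0,1).$$

Integrating from $a>0$ to $b$ and multiplying by $ab$ gives (10) for $D$. The case $a=0$ follows by continuity. The iterates converge to $V_\nu$, so (10) holds for $D_\nu$. □

*Proof of Theorem 2.* Let $D_\nu(z)=0$, so that $\nu\ge\kappa z\ge0$ by Lemma 1(2). If $\nu=0$, then $z=0$ and $D_0(\omega)\ge\kappa\omega$, which is (5). If $\nu>0$, taking $a=z$ and then $b=z$ in (10) gives (5) with $\gamma=(1-\beta)\nu$. The argument of Section VIII now applies unchanged. □

## X. CONCLUSION

The indexability theorem of [1] follows from a bound on the slopes of the value function, one concavity inequality, and the uniqueness of the solution of the Bellman equation. For positively correlated channels, a short induction makes the bound on the false alarm probability unnecessary. Our results concern discounted reward, and they do not cover negatively correlated channels that violate (6). For those channels, Lemma 4 reduces CMI-indexability to the crossing property (5).
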